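\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Lt}{\mathbf{L}_2}
\newcommand{\ind}{\operatorname{ind}_+}
\newcommand{\dist}{\operatorname{dist}}

\title{A girth threshold for local verification of nominal stability in networks with link uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
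\maketitle

\begin{abstract}
Neighbourhood conditions for the robust stability of networks with uncertain links rest on a hypothesis that is not decentralized: stability of the network with ideal links. This paper asks when that hypothesis can be checked locally too. The agents are linear and stable, the ideal network is well-posed, and the governing integral quadratic constraint is given as a sum of positive terms, each supported within distance $r$ of an agent. If the graph has no cycle of length at most $4r$, then the hypothesis is equivalent to one further quadratic inequality per agent. It is formed from data within distance $2r-1$, whatever the network size, degree, and margin. For the two particular decompositions of Mariano and Cantoni, such a test exists on every graph. In general, the threshold is sharp. For every $r$, there are arbitrarily large bounded-degree networks of girth $4r$, satisfying the conditions with a margin independent of the number $n$ of agents, for which a local test must see to a distance of order $r\log n$. That distance also suffices for these networks. The construction uses Kazhdan's property~(T).
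\end{abstract}

\section{Introduction}

A stability certificate for a large network is most useful when each part of it can be checked from a small part of the model. Input-output certificates of this kind appear in~\cite{LV,PV}, and sparsity is exploited computationally in~\cite{APHR}. For networks with uncertain links, Mariano and Cantoni apply the theory of integral quadratic constraints (IQCs)~\cite{MR}, and split the resulting inequality over links~\cite{MCLinks} or over neighbourhoods~\cite{MCNbhd}. Their uncertainty is measured from the ideal link, so the underlying homotopy starts at the ideal network, rather than at the disconnected agents. Stability of the ideal network is therefore assumed. This is a property of the whole model, and the local conditions do not imply it.

The question considered here is whether agents that already hold a neighbourhood certificate can also decide this assumption locally. Throughout, the agents are linear and stable, and the ideal network is well-posed. For certificates of radius $r$, the answer has a sharp threshold in the girth of the graph.
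\begin{itemize}
\item If the girth exceeds $4r$, then the number of unstable modes is a sum of non-negative local indexes, each determined within distance $2r-1$ (Theorem~\ref{thm:pos}). Such a count is also valid on every graph under the specific conditions of~\cite[Prop.~1]{MCNbhd} or~\cite[Prop.~1]{MCLinks}. Agents and multipliers may be time-varying or infinite-dimensional.
\item At girth $4r$, there are bounded-degree networks of $n$ static and first-order agents, certified with a margin independent of $n$, on which every test of radius at most $c\,r\ln n$ fails (Theorem~\ref{thm:neg}). Here $c>0$ is an absolute constant. For tests that treat the agents anonymously, auxiliary decision variables do not help. The bound is optimal for these networks up to a constant factor (Proposition~\ref{prop:upper}).
\end{itemize}
Thus graphs of large girth, the usual source of lower bounds on locality, are the easy case. The reason is that, above the threshold, a radius-$r$ certificate can always be reduced to one quadratic supply per edge. At the threshold it can be strictly stronger, and can then coexist with an instability that no agent is able to see.

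Several ingredients are borrowed. Supplies that cancel across each edge go back to~\cite{Willems}, and are used on arbitrary graphs in~\cite{LCD}. In~\cite{JN}, they are obtained from additive Lyapunov functions on acyclic graphs. The dominance theory of~\cite{FS} adds numbers of unstable modes across an interconnection of state-space systems with static supplies. Proposition~\ref{prop:count} is an operator counterpart, expressed through dual inequalities of the type found in~\cite{IH}. The general role of indistinguishable stable and unstable models as a limit on distributed certificates is discussed in~\cite{PL}. The construction below combines the covering argument of~\cite{Angluin}, the link between signs and double covers~\cite{BL}, and Ozawa's sum-of-squares form of property~(T)~\cite{Ozawa}. The hidden mode is a finite version of the Kazhdan projection used in~\cite{HLS}. To the best of the author's knowledge, the girth threshold, and a lower bound on locality that persists in the presence of a neighbourhood certificate, are new.

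Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} recalls the model, defines the certificates, and derives the local count. The threshold is established in Section~\ref{sec:main}, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Signals, systems, and forms}

The space of real square integrable signals on $[0,\infty)$ is $\Lt$, and $\mathbf{L}_{2e}$ is its extension. A system is a causal map on extended spaces, and it is stable if it has finite $\Lt$ gain. For a vector $z$ of signals, $z_U$ is the restriction to the set $U$ of coordinates.

A \emph{form} is a map $Q(z)=\langle z,Qz\rangle$, with $Q$ bounded and self-adjoint. It is \emph{supported} on $U$ if it depends only on $z_U$. The index $\ind(Q)\in\{0,1,\dots,\infty\}$ is the supremum of the dimensions of subspaces on which $Q(z)>0$ for $z\neq0$. So $\ind(Q)=0$ means $Q\preceq0$. An operator $A$ is \emph{bounded below} if $\|Az\|\geq\epsilon\|z\|$ for some $\epsilon>0$ and all $z$. Two standard facts are needed.
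\begin{itemize}
\item[F1.] A semi-definite form that vanishes whenever $z_U=0$ is supported on $U$, by the Cauchy--Schwarz inequality.
\item[F2.] Along a norm-continuous path of operators that are bounded below, the codimension of the range, finite or infinite, is constant~\cite[Ch.~IV, \S5]{Kato}.
\end{itemize}

\subsection{Graphs}

Graphs $\G=(\V,\E)$ are simple and connected. The neighbours of $i$ form the set $\N_i$, with $m_i:=|\N_i|$, and $\B_r(i)$ is the set of vertices within distance $r$ of $i$. The \emph{girth} is the length of a shortest cycle, and is infinite for a tree.

A \emph{covering} $\pi:\widetilde\G\to\G$ is a graph homomorphism that is bijective on the edges at each vertex. The universal cover is a tree. Its deck transformations act transitively on the lifts of any oriented edge, and distinct vertices in one of its fibres are at least the girth of $\G$ apart.

\subsection{Property (T)}

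Let $\Gamma:=\mathrm{SL}_3(\mathbb{Z})$. This group has property~(T)~\cite{BHV}, and is generated by the set $\Omega$ of the twelve elementary matrices with off-diagonal entry $\pm1$. In the group algebra $\mathbb{R}[\Gamma]$, with involution $\xi^*(g)=\xi(g^{-1})$, define
\[
\Lap:=1-\tfrac1{12}\sum_{f\in\Omega}f=\tfrac1{24}\sum_{f\in\Omega}(1-f)^*(1-f).
\]
The main theorem of~\cite{Ozawa}, applied to $\Gamma$, reads as follows.

\begin{theorem}\label{thm:ozawa}
There exist $\lambda>0$, and finitely many $\xi_l\in\mathbb{R}[\Gamma]$, such that
\begin{equation}\label{eq:ozawa}
\Lap^2-2\lambda\Lap=\textstyle\sum_l\xi_l^*\xi_l .
\end{equation}
\end{theorem}

Since $\Lap$ is itself a sum of squares, $\lambda$ can be decreased. One such identity with $\lambda\leq1/2$ is fixed throughout.

\section{Networked system model and nominal stability analysis}\label{sec:model}

The model is that of~\cite{MCLinks,MCNbhd}, on a graph with $n\geq2$ vertices. The coordinate $z_{ij}$, indexed by the ordered pair $(i,j)$, is the input that agent $i$ receives from $j\in\N_i$. With $z_i:=(z_{ij})_{j\in\N_i}$, the scalar output of the agent is
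\[
y_i=H_iz_i=\textstyle\sum_{j\in\N_i}H_{ij}z_{ij},
\]
where $H_i$ is linear and stable. An ideal link imposes $z_{ji}=y_i$. The link errors are the coordinates of $Mz$, where
\begin{equation}\label{eq:M}
(Mz)_{ij}:=z_{ji}-H_iz_i,\qquad M_iz:=((Mz)_{ij})_{j\in\N_i}.
\end{equation}
Thus $M=P-TH$, where $(Pz)_{ij}=z_{ji}$, $H=\bigoplus_iH_i$, and $T$ copies each output $m_i$ times.

The uncertain links leaving agent $i$ are described by an IQC on the output and the link errors, with bounded self-adjoint multiplier
\[
\Phi_i=\begin{bmatrix}\Phi_{1,i}&\Phi_{2,i}\\ \Phi_{2,i}^*&\Phi_{3,i}\end{bmatrix}.
\]
Two \emph{standing hypotheses} apply. First, $\Phi_{1,i}\succeq0$, which says that ideal links satisfy the IQC. Second, the ideal network is well-posed; i.e., $M$ has a causal inverse on the extended space. The latter holds, for example, when every agent has a strictly proper rational transfer function. Both hypotheses are part of the setting in~\cite{MCLinks,MCNbhd}. Define
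\begin{equation}\label{eq:q}
q_i(z):=-\big\langle(H_iz_i,M_iz),\Phi_i(H_iz_i,M_iz)\big\rangle .
\end{equation}
The monolithic condition in those papers is that, for some $\epsilon>0$ and all $z$,
\begin{equation}\label{eq:mono}
\textstyle\sum_{i\in\V}q_i(z)\geq\epsilon\|z\|^2 .
\end{equation}
It implies robust stability, given well-posedness along the homotopy from the ideal links to the actual ones, and given the following.

\begin{assumption}\label{ass}
The ideal network is stable; equivalently, $M$ has a stable inverse~\cite[Rem.~2]{MCLinks}.
\end{assumption}

Assumption~\ref{ass} is \emph{not} made here. It is the property to be decided. Regarding $M$ as an operator on square integrable signals, let
\[
\nu:=\dim\ker M^* .
\]

\begin{lemma}\label{lem:nu}
If \eqref{eq:mono} holds, then $M$ is bounded below, and Assumption~\ref{ass} is equivalent to $\nu=0$.
\end{lemma}
\begin{proof}
Since $\Phi_{1,i}\succeq0$, \eqref{eq:mono} gives
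\[
\epsilon\|z\|^2\leq(2\|H\|+\|M\|)\max_i\|\Phi_i\|\;\|z\|\,\|Mz\|.
\]
So $M$ is bounded below, and it is boundedly invertible exactly when $\nu=0$. In that case the bounded inverse is the restriction of the causal one, because $M$ is injective on the extended space.
\end{proof}

For agents with rational transfer functions, and under \eqref{eq:mono}, $\nu$ is the number of zeros of $\det M(s)$ in the open right half-plane, by the index formula for Toeplitz operators~\cite{BS}. It then counts the unstable poles of the ideal network.

\subsection{Certificates and local tests}

For $i\in\V$ and integer $r\geq1$, define the coordinate sets
\begin{align*}
\Sigma_i&:=\{(i,j),(j,i)\mid j\in\N_i\},\\
U_i^r&:=\{(a,b)\mid a\in\B_r(i),\ b\in\N_a\}\supset\Sigma_i .
\end{align*}
Both $q_i$ and $M_i$ depend only on $z_{\Sigma_i}$.

\begin{definition}\label{def:cert}
A \emph{radius-$r$ certificate} consists of forms $Q_i$ supported on $U_i=U_i^r$, and numbers $\epsilon_i>0$, such that
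\begin{equation}\label{eq:cert}
\sum_{i\in\V}Q_i=\sum_{i\in\V}q_i,\qquad Q_i(z)\geq\epsilon_i\|z_{U_i}\|^2
\end{equation}
for all $z$ and $i$. A \emph{star certificate} is defined in the same way, with $U_i=\Sigma_i$.
\end{definition}

Either kind implies \eqref{eq:mono}. The location of the strictness in \eqref{eq:cert} is immaterial, as noted next.

\begin{lemma}\label{lem:share}
Suppose $\sum_iq_i(z)=\sum_iQ_i'(z)+\sum_{(a,b)}\eta_{ab}\|z_{ab}\|^2$, where each $Q_i'\succeq0$ is supported on $U_i$, and each $\eta_{ab}>0$. Then \eqref{eq:cert} can be met on the same sets $U_i$.
\end{lemma}
\begin{proof}
Share each term $\eta_{ab}\|z_{ab}\|^2$ equally among the agents $i$ for which $(a,b)\in U_i$.
\end{proof}

In particular, a star certificate yields one of every radius. The next lemma places the existing conditions in this framework.

\begin{lemma}\label{lem:existing}
The conditions of~\cite[Prop.~1]{MCNbhd}, and those of~\cite[Prop.~1]{MCLinks}, each yield a star certificate. Every radius-$1$ certificate is an instance of the general neighbourhood conditions in~\cite[Lem.~3]{MCNbhd}.
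\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

These conditions do not imply Assumption~\ref{ass}. Take two agents with $H_1=H_2=h=2/(s+1)$, and $\Phi_i=\mathrm{diag}(\rho^2,-1)$. For agent $1$, the requirement in~\cite[Prop.~1]{MCNbhd} becomes
\[
\|(1-h)z_1\|^2-\rho^2\|hz_1\|^2+\langle z_1-z_2,h(z_1-z_2)\rangle\geq\epsilon_1\|z_1\|^2,
\]
and that for agent $2$ is symmetric. Both hold for $0\leq\rho<1/2$, since $1-h$ is all-pass, and $h$ is passive with gain $2$. Yet the ideal network has a pole at $s=1$.

\begin{definition}
The \emph{$\ell$-view} of agent $i$ in a certified network is the list of $(k,\N_k,H_k,\Phi_k,Q_k,\epsilon_k)$ over $k\in\B_\ell(i)$. In an \emph{$\ell$-local test}, each agent accepts or rejects according to an arbitrary function of its $\ell$-view. The test \emph{decides} Assumption~\ref{ass} on a class of certified networks if, for each member, all agents accept exactly when the assumption holds.
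\end{definition}

\subsection{A local count of unstable modes}

A \emph{separator} is a family of forms $S_{ij}=-S_{ji}$, each supported on the two coordinates of the edge $\{i,j\}$, such that
\begin{equation}\label{eq:sep}
q_i(z)+\textstyle\sum_{j\in\N_i}S_{ij}(z)\geq\epsilon_i\|z_{\Sigma_i}\|^2,\qquad i\in\V,
\end{equation}
for some $\epsilon_i>0$. It is \emph{regular} if each $S_{ij}$ is boundedly invertible on $\Lt^2$.

\begin{lemma}\label{lem:sep}
The star certificates are exactly the left-hand sides of \eqref{eq:sep}, over all separators. Any separator can be made regular by a modification on each edge that uses only $S_{ij}$, $\epsilon_i$, and $\epsilon_j$.
\end{lemma}
\begin{proof}
The terms $S_{ij}$ cancel on summing \eqref{eq:sep}, so a separator gives a star certificate. Conversely, given a star certificate, partition each $Q_i-q_i$ into blocks indexed by pairs of edges. These operators sum to zero. Two distinct edges share at most one vertex, so the corresponding block occurs for at most one $i$, and must vanish. The diagonal block for $\{i,j\}$ occurs only for $i$ and $j$, and its two values $S_{ij}$ and $S_{ji}$ are opposite.

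For $i<j$, replace $S_{ij}$ by $S_{ij}+\frac12\min(\epsilon_i,\epsilon_j)\operatorname{sgn}(S_{ij})$, where $\operatorname{sgn}$ is $1$ on $[0,\infty)$ and $-1$ elsewhere. Replace $S_{ji}$ by the negative of this. The spectra now avoid a neighbourhood of zero, and \eqref{eq:sep} holds with $\epsilon_i/2$.
\end{proof}

Given a regular separator, let $S_i:=\bigoplus_{j\in\N_i}S_{ij}$. Regard $S_i$ and $M_i$ as operators on the signals indexed by $\Sigma_i$, and define
\begin{equation}\label{eq:Theta}
\Theta_i:=M_iS_i^{-1}M_i^*:\Lt^{m_i}\to\Lt^{m_i}.
\end{equation}

\begin{proposition}\label{prop:count}
For every regular separator,
\begin{equation}\label{eq:count}
\nu=\textstyle\sum_{i\in\V}\ind(\Theta_i).
\end{equation}
\end{proposition}
\begin{proof}
Let $\Hs_{ij}$ be the positive spectral subspace of $S_{ij}$, and let $\Psi_{ij}$ be $|S_{ij}|^{1/2}$ followed by orthogonal projection onto $\Hs_{ij}$. Then
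\begin{equation}\label{eq:factor}
S_{ij}(x)=\|\Psi_{ij}x\|^2-\|\Psi_{ji}x\|^2,
\end{equation}
and $x\mapsto(\Psi_{ij}x,\Psi_{ji}x)$ is a boundedly invertible map onto $\Hs_{ij}\oplus\Hs_{ji}$.

Given $z_i$, let $\hat z_i$ be the vector on $\Sigma_i$ with $(i,j)$ coordinate $z_{ij}$, and $(j,i)$ coordinate $H_iz_i$, for each $j\in\N_i$. These vectors make up $\ker M_i$. Write $\hat z_i^{\,j}$ for the restriction to the edge $\{i,j\}$, and set
\[
A_iz_i:=(\Psi_{ij}\hat z_i^{\,j})_{j\in\N_i},\qquad B_iz_i:=(\Psi_{ji}\hat z_i^{\,j})_{j\in\N_i}.
\]
Since $\Phi_{1,i}\succeq0$, $q_i(\hat z_i)\leq0$. So \eqref{eq:sep} and \eqref{eq:factor} give
\begin{equation}\label{eq:AB}
\|A_iz_i\|^2-\|B_iz_i\|^2\geq\epsilon_i\|z_i\|^2 .
\end{equation}

Both $A:=\bigoplus_iA_i$ and $B:=\bigoplus_iB_i$ map into $\bigoplus_{(i,j)}\Hs_{ij}$, with each summand used once. The $\Hs_{ij}$ and $\Hs_{ji}$ components of $(A-B)z$ are $\Psi_{ij}x$ and $-\Psi_{ji}x$, where $x=\hat z_i^{\,j}-\hat z_j^{\,i}$. The two coordinates of $x$ are $(Mz)_{ji}$ and $-(Mz)_{ij}$. Hence, $A-B$ is $M$ followed by a boundedly invertible operator. For $t\in[0,1]$, \eqref{eq:AB} implies
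\[
\|(A-tB)z\|\geq\|Az\|-\|Bz\|\geq\frac{\min_i\epsilon_i}{\|A\|+\|B\|}\|z\|.
\]
By F2, the ranges of $A-B$ and $A$ have equal codimension. Therefore, $\nu=\sum_i\dim\ker A_i^*$.

It remains to show $\dim\ker A_i^*=\ind(\Theta_i)$. By \eqref{eq:factor}, $S_i=\Psi_i^*\mathrm{diag}(I,-I)\Psi_i$, where $\Psi_i$ is boundedly invertible, and $\Psi_i\hat z_i=(A_iz_i,B_iz_i)$. So
\[
\Theta_i(w)=\|a\|^2-\|b\|^2,\qquad(a,b):=(\Psi_i^*)^{-1}M_i^*w .
\]
By \eqref{eq:M}, $M_i$ is onto. As such, $w\mapsto(a,b)$ is a bijection onto
\[
(\Psi_i\ker M_i)^\perp=\{(a,b)\mid A_i^*a+B_i^*b=0\}.
\]
By \eqref{eq:AB}, $B_i=WA_i$ for a contraction $W$ that vanishes on $\ker A_i^*$. The displayed subspace thus consists of the pairs $(a_0-W^*b,b)$, with $a_0\in\ker A_i^*$ and $b$ arbitrary. Since $a_0\perp W^*b$, the form equals
\[
\|a_0\|^2+\|W^*b\|^2-\|b\|^2 .
\]
This is positive definite where $b=0$, and non-positive where $a_0=0$. Its index is therefore $\dim\ker A_i^*$.
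\end{proof}

The proof works for any boundedly invertible factorization \eqref{eq:factor}. If the agents are rational, and the factors can be taken rational, stable, and stably invertible, then $\ind(\Theta_i)$ is the number of right half-plane zeros of $\det A_i(s)$. The matrix $A_i(s)$ is square in that case, because $\nu$ is finite.

\section{Main result: The girth threshold}\label{sec:main}

\subsection{Girth greater than $4r$}

The first step is to move the certificate to a tree.

\begin{lemma}\label{lem:lift}
Suppose the girth of $\G$ exceeds $4r$, and let $(Q_k)$ be a radius-$r$ certificate. At each vertex $k$ of the universal cover, place copies $Q_k$ and $q_k$ of the forms at its image in $\G$. Then $\sum_k(Q_k-q_k)(z)=0$ for every $z$ on the cover that has finitely many non-zero coordinates.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\begin{theorem}\label{thm:pos}
Under the standing hypotheses, suppose that either
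\begin{enumerate}
\item[a)] a star certificate is given, on any graph, and $\ell=1$; or
\item[b)] a radius-$r$ certificate is given, the girth exceeds $4r$, and $\ell=2r-1$.
\end{enumerate}
Then there is a regular separator, for the same multipliers $\Phi_i$, such that each $\Theta_i$ is determined by the $\ell$-view of agent $i$. The count \eqref{eq:count} holds, and Assumption~\ref{ass} is equivalent to the $\ell$-local conditions
\begin{equation}\label{eq:test}
M_iS_i^{-1}M_i^*\preceq0,\qquad i\in\V .
\end{equation}
\end{theorem}
\begin{proof}
In view of Lemmas~\ref{lem:nu} and~\ref{lem:sep}, and Proposition~\ref{prop:count}, it suffices to construct a separator from local data in case b).

Work on the universal cover. Let $\T_{ij}$ be the component that contains $i$ once the edge $\{i,j\}$ is deleted. For finitely supported $z$, define
\[
D_{ij}(z):=\textstyle\sum_{k\in\T_{ij}}(Q_k-q_k)(z).
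\]
The sets $\T_{ji}$, $j\in\N_i$, partition the vertices other than $i$. So Lemma~\ref{lem:lift} gives
\begin{equation}\label{eq:flow}
D_{ij}=-D_{ji},\qquad q_i+\textstyle\sum_{j\in\N_i}D_{ij}=Q_i .
\end{equation}
The form $D_{ij}$ involves only agents within distance $r$ of $\T_{ij}$. Being equal to $-D_{ji}$, it also involves only agents within distance $r$ of $\T_{ji}$. It is therefore supported on the inputs of the agents in $\B_r(i)\cap\B_r(j)$. Split these inputs as $(u,x,v)$, where $x$ comprises the two coordinates of the edge, $u$ the remaining inputs of agents in $\T_{ij}$, and $v$ the remaining inputs of agents in $\T_{ji}$.

No $q_k$ with $k\in\T_{ij}$ involves $v$. Further, every $Q_k$ is non-negative, and the coordinates of $v$ lie in $U_i^r$. This, and the same reasoning for $D_{ji}$, yields
\[
D_{ij}(0,0,v)\geq\epsilon_i\|v\|^2,\qquad D_{ij}(u,0,0)\leq-\epsilon_j\|u\|^2 .
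\]
If $D^\circ$ denotes the principal $(u,v)$ block of $D_{ij}$, then
\[
\langle(-u,v),D^\circ(u,v)\rangle\geq\epsilon_j\|u\|^2+\epsilon_i\|v\|^2,
\]
since the cross terms cancel. So the self-adjoint $D^\circ$ is bounded below, and hence invertible. For each $x$, the form $D_{ij}$ thus has a unique stationary point $(u_x,v_x)$ in $(u,v)$, which depends linearly and boundedly on $x$. Define the Schur complement
\[
S_{ij}(x):=D_{ij}(u_x,x,v_x).
\]
Then $S_{ji}=-S_{ij}$, and concavity in $u$ gives
\begin{equation}\label{eq:saddle}
D_{ij}(u,x,v_x)\leq S_{ij}(x)\quad\text{for all }u .
\end{equation}

Now fix $i$ and $z_{\Sigma_i}$. The coordinate sets $v$ associated with the different $j\in\N_i$ partition $U_i^r\setminus\Sigma_i$. Extend $z$ by the corresponding $v_x$ on each, and by zero elsewhere. By \eqref{eq:saddle} and \eqref{eq:flow},
\[
q_i(z)+\textstyle\sum_{j\in\N_i}S_{ij}(z)\geq Q_i(z)\geq\epsilon_i\|z_{\Sigma_i}\|^2 ,
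\]
which is \eqref{eq:sep}. The construction commutes with deck transformations, so it defines a separator on $\G$.

Finally, $k\in\T_{ij}$ contributes to the $(u,x,v)$ blocks of $D_{ij}$ only if $\B_r(k)$ meets $\B_r(i)\cap\B_r(j)$. This forces $\dist(k,i)\leq2r-1$, as required.
\end{proof}

By Lemma~\ref{lem:existing}, the conditions \eqref{eq:test} can replace Assumption~\ref{ass} in the main results of~\cite{MCLinks,MCNbhd}, without added conservativeness. Theorem~\ref{thm:pos} also shows that, while $4r$ is below the girth, enlarging the neighbourhoods certifies no network that a suitable star certificate would miss.

\subsection{Girth equal to $4r$}

Many decentralized criteria ask for the existence of auxiliary variables, such as storage functions, that satisfy local constraints. The following notion covers these. In an \emph{anonymous $\ell$-local criterion}, arbitrary labels may be attached to the agents and their inputs. Each agent decides from its labelled $\ell$-view, taken up to renaming of the agents. A network is accepted if some labelling makes every agent accept. The criterion is \emph{sound} if every network with a radius-$r$ certificate that it accepts satisfies Assumption~\ref{ass}.

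\begin{theorem}\label{thm:neg}
There are absolute constants $d\in\mathbb{N}$ and $c>0$ with the following property. Let $r\geq1$, $\rho:=\lambda/(40dr)$, and
\[
\Phi_i:=\mathrm{diag}(m_i\rho^2,-I_{m_i}),
\]
which covers all links within gain $\rho$ of the ideal. For infinitely many $n$, there is a graph with $n$ vertices, degree at most $d$, and girth $4r$, that carries networks $\mathsf N_0$ and $\mathsf N_v$, $v\in\V$. All have stable static or first-order agents, satisfy the standing hypotheses, have radius-$r$ certificates, and satisfy \eqref{eq:mono} with $\epsilon=\rho^2$. Moreover, for every $\ell\leq c\,r\ln n$:
\begin{enumerate}
\item[i)] Assumption~\ref{ass} fails for $\mathsf N_0$ and holds for every $\mathsf N_v$, while agent $v$ has the same $\ell$-view in $\mathsf N_0$ and $\mathsf N_v$. Hence no $\ell$-local test decides the assumption on these networks, even if all agents know the graph.
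\item[ii)] No sound anonymous $\ell$-local criterion accepts any $\mathsf N_v$.
\item[iii)] No $\mathsf N_v$ has a star certificate, for any choice of multipliers with $\Phi_{1,i}\succeq0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\F\subset\Gamma$ be a finite set that contains $1$, $\Omega$, and the supports of the $\xi_l$ in \eqref{eq:ozawa}. Put $d:=|\F|$. The group algebra acts on functions on $\Gamma$ by $(\xi y)_g:=\sum_f\xi(f)y_{gf}$. Define
\[
h(s):=\frac1{s+1-\lambda},\qquad h_1(s):=(s+\lambda)h(s).
\]
On the imaginary axis, $|h|\leq2$ and $|h_1|\geq\lambda$.

\emph{Step 1: An infinite network.}
For each $g\in\Gamma$, take a \emph{principal agent} $g$ and a \emph{hub} $\hat g$. For each $f\in\F$, join $\hat g$ to $gf$ by a path of $r$ edges with new interior vertices, called \emph{leg $f$} of $\hat g$. The resulting graph $\G_\infty$ is connected, and has degree at most $d$. Each edge lies on a leg of exactly one hub, and the vertices on the legs of $\hat g$ form $\B_r(\hat g)$.

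The graph subdivides a simple bipartite graph, so its girth is at least $4r$. Equality holds, since for $f\in\Omega$ the hubs $\hat1$ and $\hat f$ are both joined to the principal agents $1$ and $f$.

Orient leg $1$ away from its hub, and every other leg towards its hub. An interior agent outputs the signal received from its predecessor. A hub outputs the average of the signals received on its twelve legs $f\in\Omega$. Principal agent $g$ applies $h$ to the signal received on leg $1$ of $\hat g$. All other entries $H_{ab}$ are zero. Left multiplication by $\Gamma$ preserves this network, and acts freely on its vertices.

\emph{Step 2: Finite quotients with signs.}
Let $\Lambda_p$ be the normal subgroup of matrices congruent to the identity modulo $2^p$. Choose $\theta\geq1$ such that every matrix in $\F^{-1}\F$ has spectral norm at most $2^\theta$. Let $1\neq\gamma\in\Lambda_p$. For $g\in\Gamma$, the matrix $g^{-1}\gamma g\in\Lambda_p$ has an entry of magnitude at least $2^p-1\geq2^{p-1}$. A shortest path from $g$ to $\gamma g$ has length $2rt$ for an integer $t$, and expresses this matrix as a product of $t$ elements of $\F^{-1}\F$. Hence $t\geq(p-1)/\theta$. Every vertex $a$ is within distance $r$ of a principal agent. So for $p>12\theta$, as assumed from here on,
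\begin{equation}\label{eq:disp}
\dist(a,\gamma a)\geq2r\Big(\frac{p-1}{\theta}-1\Big)\geq\delta:=\frac{rp}{\theta}>12r .
\end{equation}

Let $\Lambda\subset\Lambda_p$ be a subgroup of finite index. By \eqref{eq:disp}, $\G:=\Lambda\backslash\G_\infty$ is a finite simple graph of girth $4r$, and the quotient map $\pi$ is a covering. Take a homomorphism $\chi:\Lambda\to\{\pm1\}$, and signs $\tau_a$ on the vertices of $\G_\infty$ with
\[
\tau_{\gamma a}=\chi(\gamma)\tau_a,\qquad\gamma\in\Lambda .
\]
The sign can be chosen freely at one vertex of each orbit. Define the network $\mathsf N(\Lambda,\tau)$ on $\G$ by the entries
\[
H_{\pi a,\pi b}:=\tau_a\tau_bH_{ab},\qquad b\in\N_a .
\]
These do not depend on the choice of lift.

Given $z$ on $\G$, put $\tilde z_{ab}:=\tau_bz_{\pi a,\pi b}$. The corresponding outputs and link errors in the infinite network are
\begin{equation}\label{eq:gauge}
\tilde y_a=\tau_ay_{\pi a},\qquad\tilde z_{ba}-\tilde y_a=\tau_a(Mz)_{\pi a,\pi b}.
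\end{equation}
In particular, the principal outputs take values in
\[
\mathcal Y:=\{y:\Gamma\to\mathbb{C}\mid y_{\gamma g}=\chi(\gamma)y_g\text{ for }\gamma\in\Lambda\}.
\]
Below, $\sum_g$ runs over representatives of $\Lambda\backslash\Gamma$. With the squared norm $\sum_g|y_g|^2$, right translations act unitarily on the finite-dimensional space $\mathcal Y$. So \eqref{eq:ozawa} holds there as an operator identity.

\emph{Step 3: Nominal stability.}
Let $\operatorname{Re}s\geq0$, or $s=\infty$. A vector in $\ker M(s)$ has no link errors, so it is determined by its principal outputs. These can be exactly the $y\in\mathcal Y$ for which $y=h(s)(1-\Lap)y$. At $s=\infty$ this forces $y=0$, whereby the network is well-posed. For finite $s$, it reads
\[
\Lap y=(\lambda-s)y .
\]
Since $\Lap\succeq0$, \eqref{eq:ozawa} confines its eigenvalues to $\{0\}\cup[2\lambda,\infty)$. A non-zero solution thus requires $s=\lambda$ and $\Lap y=0$. The latter means that $y$ is constant, because $\Omega$ generates $\Gamma$. Non-zero constants belong to $\mathcal Y$ exactly when $\chi$ is trivial. Therefore,
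\begin{equation}\label{eq:dich}
\mathsf N(\Lambda,\tau)\text{ satisfies Assumption~\ref{ass}}\iff\chi\not\equiv1 .
\end{equation}

\emph{Step 4: The certificate.}
Consider the $2dr$ ordered pairs $(a,b)$ of adjacent vertices on the legs of $\hat g$. Let $\mathsf E_g$, $\mathsf O_g$, and $\mathsf Z_g$ be the respective sums of $\|\tilde z_{ba}-\tilde y_a\|^2$, $\|\tilde y_a\|^2$, and $\|\tilde z_{ba}\|^2$ over these pairs. Also put
\[
\mathsf Y_g:=\sum_{f\in\F}\|\tilde y_{gf}\|^2,\qquad e_g:=\tilde y_g-h\,((1-\Lap)\tilde y)_g .
\]
By \eqref{eq:gauge},
\begin{equation}\label{eq:sums}
\sum_iq_i=\sum_g(\mathsf E_g-\rho^2\mathsf O_g),\qquad\sum_g\mathsf Z_g=\|z\|^2 .
\end{equation}

The error accumulated along any part of one leg has norm at most $(r\mathsf E_g)^{1/2}$. So the output of the hub is within $(r\mathsf E_g)^{1/2}$ of $((1-\Lap)\tilde y)_g$, and the signal to which agent $g$ applies $h$ is within twice that. Hence,
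\begin{equation}\label{eq:res}
\|e_g\|^2\leq16r\,\mathsf E_g .
\end{equation}
For the same reason, every output on the legs of $\hat g$ has norm at most $\mathsf Y_g^{1/2}+2(r\mathsf E_g)^{1/2}$, which gives $\mathsf O_g\leq16dr(\mathsf Y_g+r\mathsf E_g)$. As $\mathsf Z_g\leq2\mathsf O_g+2\mathsf E_g$,
\begin{equation}\label{eq:OZ}
\mathsf O_g+\mathsf Z_g\leq50dr(\mathsf Y_g+r\mathsf E_g).
\end{equation}

Next, $1-h(s)(1-\Lap)=h(s)(s+\Lap-\lambda)$. For imaginary $s$, and $y\in\mathcal Y$, \eqref{eq:ozawa} gives
\[
\|(s+\Lap-\lambda)y\|^2=|s+\lambda|^2\|y\|^2+\textstyle\sum_l\|\xi_ly\|^2 .
\]
By Parseval's identity, $\sum_g\|e_g\|^2=\sum_g\mathsf X_g$, where
\[
\mathsf X_g:=\frac1d\sum_{f\in\F}\|h_1\tilde y_{gf}\|^2+\sum_l\|h\,(\xi_l\tilde y)_g\|^2\geq\frac{\lambda^2}{d}\mathsf Y_g .
\]
Define
\[
\mathsf V_g:=\mathsf E_g+\frac{\mathsf X_g-\|e_g\|^2}{32r}.
\]
Then $\sum_g\mathsf V_g=\sum_g\mathsf E_g$. By \eqref{eq:res} and \eqref{eq:OZ},
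\begin{align*}
\mathsf V_g\geq\tfrac12\mathsf E_g+\frac{\lambda^2}{32dr}\mathsf Y_g
&\geq\frac{\lambda^2}{32dr}(\mathsf Y_g+r\mathsf E_g)\\
&\geq\rho^2(\mathsf O_g+\mathsf Z_g).
\end{align*}
In view of \eqref{eq:sums},
\[
\sum_iq_i=\sum_g\big(\mathsf V_g-\rho^2\mathsf O_g-\rho^2\mathsf Z_g\big)+\rho^2\|z\|^2 .
\]
Each bracket is a non-negative form in $z$. It involves only inputs of agents in $\B_r(\pi\hat g)$, because $\F$ contains the supports of $\Lap$ and the $\xi_l$. This proves \eqref{eq:mono} with $\epsilon=\rho^2$, and Lemma~\ref{lem:share} yields a radius-$r$ certificate, for every $\chi$.

\emph{Step 5: Indistinguishability.}
Take $\Lambda=\Lambda_p$. Then
\[
n=(2+d(r-1))\,[\Gamma:\Lambda_p]\leq dr\,2^{9p},
\]
and $n\to\infty$ with $p$. For all large $p$, $\ln n\leq7p$. With $c:=1/(21\theta)$, it follows that $\ell\leq\delta/3$, and so $\ell+r+1<\delta/2$.

Let $\mathsf N_0$ correspond to $\tau\equiv1$. For $I+2^pX\in\Lambda_p$, define
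\[
\chi(I+2^pX):=(-1)^{X_{12}} .
\]
This is a non-trivial homomorphism, since the matrices $X$ add modulo $2$ under multiplication. Given $v\in\V$, pick a lift $\tilde v$. By \eqref{eq:disp}, the vertices of $\B_{\ell+r+1}(\tilde v)$ lie in distinct orbits. So there are signs $\tau$ for this $\chi$ that equal $1$ on that ball. Let $\mathsf N_v:=\mathsf N(\Lambda_p,\tau)$.

The data at an agent, including its term of the certificate, depend on $\tau$ only within distance $r+1$ of a lift. Thus $v$ has the same $\ell$-view in $\mathsf N_0$ and $\mathsf N_v$. A test under which all agents accept every $\mathsf N_v$ therefore has all agents accepting $\mathsf N_0$. With \eqref{eq:dich}, this proves i).

The signs $\tau$ used for $\mathsf N_v$ are invariant under $\ker\chi$. So by \eqref{eq:dich}, the ideal network in $\mathsf N^+:=\mathsf N(\ker\chi,\tau)$ is unstable. Its graph is a double cover of that of $\mathsf N_v$, and its agents and certificate are the lifts of those of $\mathsf N_v$. By \eqref{eq:disp}, any labelling of $\mathsf N_v$ lifts to one of $\mathsf N^+$ with the same labelled $\ell$-views, up to renaming. An anonymous criterion that accepts $\mathsf N_v$ thus accepts $\mathsf N^+$, which proves ii).

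Finally, suppose $\mathsf N_v$ has a star certificate for some multipliers. By Theorem~\ref{thm:pos}, it has a regular separator that satisfies \eqref{eq:test}. The multipliers and separator lift to $\mathsf N^+$, with the same operators $\Theta_i$. Proposition~\ref{prop:count} and Lemma~\ref{lem:nu} then imply Assumption~\ref{ass} for $\mathsf N^+$. This contradiction proves iii).
\end{proof}

Part iii) shows that the reduction to a separator in Theorem~\ref{thm:pos} also stops exactly at girth $4r$. For $r=1$, and in view of Lemma~\ref{lem:existing}, the general conditions of~\cite[Lem.~3]{MCNbhd} certify a fixed margin on networks for which every star certificate fails. The price is that Assumption~\ref{ass} can no longer be decided at a fixed radius.

\subsection{A matching upper bound}

The lower bound is complemented by a test based on Chebyshev approximation, as used for band matrices in~\cite{DMS}. It applies on any graph, provided the agents share bounds on $M$ and on the size of balls. Let $C_i$ be the projection onto the coordinates $(i,j)$, $j\in\N_i$.

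\begin{proposition}\label{prop:upper}
Let the ideal network be well-posed, with $\mu_1\|z\|\leq\|Mz\|\leq\mu_2\|z\|$ for all $z$, where $0<\mu_1<\mu_2$. Put $\kappa:=\mu_2/\mu_1$. Suppose $|\B_\ell(i)|\leq\beta$ for all $i$, and $4\beta<e^{4\ell/\kappa}$. Then there is a polynomial $\phi$, which depends only on $\ell$, $\mu_1$, and $\mu_2$, such that Assumption~\ref{ass} is equivalent to the $\ell$-local conditions
\begin{equation}\label{eq:cheb}
\|C_i\,\phi(MM^*)\|^2<1/\beta,\qquad i\in\V .
\end{equation}
In particular, any $\ell>\frac{\kappa}{4}\ln(4n)$ suffices.
\end{proposition}
\begin{proof}
Let $\phi$ be the Chebyshev polynomial of degree $\ell$ for $[\mu_1^2,\mu_2^2]$, scaled so that $\phi(0)=1$. On that interval,
\[
|\phi|\leq2\Big(\frac{\kappa-1}{\kappa+1}\Big)^{\ell}\leq2e^{-2\ell/\kappa}.
\]
Since $P^2=I$, and $TH$ is block diagonal, $MM^*$ couples only equal or adjacent agents. With $X:=\phi(MM^*)$, the operator $C_iX$ is thus determined by the $\ell$-view of $i$, and reads only the coordinates in $U_i^\ell$.

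As in Lemma~\ref{lem:nu}, Assumption~\ref{ass} is equivalent to $\nu=0$. If $\nu=0$, the spectrum of $MM^*$ lies in $[\mu_1^2,\mu_2^2]$, and \eqref{eq:cheb} follows. Otherwise, take $0\neq w\in\ker M^*$. Then $Xw=w$, whereby
\[
\|w\|^2\leq\sum_i\|C_iX\|^2\|w_{U_i^\ell}\|^2\leq\beta\max_i\|C_iX\|^2\,\|w\|^2 .
\]
So \eqref{eq:cheb} fails for some $i$. The last claim is the case $\beta=n$.
\end{proof}

For the networks in Theorem~\ref{thm:neg}, one can take $\mu_1=\rho$ and $\mu_2=1+2\sqrt d$, so that $\kappa$ is an absolute constant times $r$. The least radius that decides Assumption~\ref{ass} on them is therefore of exact order $r\ln n$. Likewise, the order $\kappa\ln n$ in Proposition~\ref{prop:upper} cannot be improved in either factor.

For fixed $\mu_1$ and $\mu_2$, the proposition also gives a radius independent of $n$ on any family with uniformly subexponential growth of balls, such as grids of fixed dimension. So when $r$, $\mu_1$, and $\mu_2$ are fixed, an unbounded radius can be forced only if short cycles and exponential growth occur together.

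\section{Conclusions}\label{sec:conc}

For well-posed networks of stable linear agents with a given radius-$r$ certificate, stability with ideal links is decided by one inequality per agent when the girth exceeds $4r$. The same is true on every graph for star certificates, which include the existing link-wise and neighbourhood selections. At girth $4r$, a radius of order $r\log n$ can be necessary.

The results take the certificate as given, and do not address the search for one. The degree $d$ in Theorem~\ref{thm:neg} comes from a sum-of-squares identity, and has not been optimized. The least degree at which the obstruction occurs is left open.

\appendix

\noindent\textbf{\emph{Proof of Lemma~\ref{lem:existing}.}}
Let $\Pi_e$ be the projection onto the two coordinates of edge $e$. Put $L:=I-P$, $L_e:=L\Pi_e$, and $K_i:=\sum_{e\ni i}L_e$. As in~\cite{MCLinks,MCNbhd},
\[
-\textstyle\sum_iq_i=\Xi_1+\Xi_2L+L\Xi_2^*+L\Xi_3L,
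\]
where $\Xi_1$, $\Xi_2$, and $\Xi_3$ are block diagonal with respect to the agents.

In~\cite[Prop.~1]{MCNbhd}, operators $Y_i$ and $Z_i$ are selected such that $\sum_iY_iK_i=\Xi_2L$ and $\sum_iK_iZ_iK_i=L\Xi_3L$. With
\[
J_i:=Y_iK_i+K_iY_i^*+K_iZ_iK_i,
\]
the conditions are $C_i\Xi_1+J_i+\epsilon_iC_i\preceq0$. If $z_{\Sigma_i}=0$, then $C_iz=K_iz=0$, and this form vanishes. By F1, it is supported on $\Sigma_i$. Lemma~\ref{lem:share} then gives a star certificate.

In~\cite[Prop.~1]{MCLinks}, $\Xi_3=D+E$, where $D$ is diagonal, and $E\preceq0$ is block diagonal. Hence $-\sum_iq_i=\sum_eG_e+\sum_iLC_iEC_iL$, with
\[
G_e:=\tfrac12(\Pi_e\Xi_1+\Xi_1\Pi_e)+\Xi_2L_e+L_e\Xi_2^*+L_eDL_e .
\]
The conditions are $G_e+\epsilon_e\Pi_e\preceq0$. By F1, this form is supported on the coordinates of $e$, and so can be assigned to either endpoint. Each $LC_iEC_iL\preceq0$ is supported on $\Sigma_i$. So Lemma~\ref{lem:share} applies again.

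The general conditions in~\cite[Lem.~3]{MCNbhd} allow the terms $C_i\Xi_1$ above to be replaced by any self-adjoint $X_i$ with $\sum_iX_i\succeq\Xi_1$. Given a radius-$1$ certificate, take $X_i:=-Q_i-J_i$. Then $\sum_iX_i=\Xi_1$, and $X_i+J_i+\epsilon_iC_i\preceq0$. \hfill$\square$

\medskip
\noindent\textbf{\emph{Proof of Lemma~\ref{lem:lift}.}}
Distinct vertices in a fibre of the covering $\pi$ are more than $4r$ apart. So $\pi$ maps each $\B_r(k)$ bijectively onto $\B_r(\pi k)$, and $U_k^r$ bijectively onto $U_{\pi k}^r$. This defines the copies.

Fix vertices $a$ and $b$ of the cover, and consider the block of $\sum_k(Q_k-q_k)$ that couples $z_a$ with $z_b$. Only $k\in\B_r(a)\cap\B_r(b)$ contribute, so the block is zero if $\dist(a,b)>2r$. Otherwise, each vertex of $\B_r(\pi a)\cap\B_r(\pi b)$ has one lift in $\B_r(a)$, and one in $\B_r(b)$. These lifts are at most $4r$ apart, and so they coincide. Thus $\pi$ maps $\B_r(a)\cap\B_r(b)$ bijectively onto $\B_r(\pi a)\cap\B_r(\pi b)$. The block therefore equals the $(\pi a,\pi b)$ block of the corresponding sum on $\G$, which is zero by \eqref{eq:cert}. \hfill$\square$

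\end{document}
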